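# Noise thresholds for the convex combination of alternating projection and Douglas–Rachford operators in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DRAP algorithm iterates the operator $\lambda T_{\rm DR}+(1-\lambda)T_{\rm AP}$. We determine how large the weight $\lambda$ can be when the $m$ measured images are noisy. For every choice of diversities, a fixed point exists for all data if and only if $\lambda\le1/m$. For $m\ge3$ random unitary diversities, large images and Gaussian intensity noise of any sufficiently small fixed level, there are two sharp thresholds $\lambda_m<2/m$. Below the explicit number $\lambda_m$, the least-squares solution yields an attracting fixed point. Between the thresholds, fixed points near the signal exist but none is attracting. Above $2/m$ there are none.

## 1 Introduction

*Phase retrieval* asks for a complex field of which only intensities have been recorded. In wavefront sensing, several images are taken, each after a known modification of the field called a diversity. The standard solvers descend from the methods of Gerchberg and Saxton [8] and Fienup [7], and can be read as projection algorithms for a feasibility problem with two sets [1].

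Noise usually makes the two sets disjoint. Alternating projection (AP) then still has fixed points, whereas the Douglas–Rachford (DR) operator has none. DR is therefore used in relaxed forms, such as RAAR [10] and Thao's DRAP algorithm [16]. Thao, Soloviev and Verhaegen [17] applied DRAP to phase retrieval from $m$ images, where it equals $\lambda T_{\rm DR}+(1-\lambda)T_{\rm AP}$. Building in part on Chen and Fannjiang [4], they gave local convergence criteria for exact data. For noisy data they chose $\lambda$ by experiment.

The existing theory for disjoint sets does not say which weights are usable. For convex sets whose distance is attained, DRAP has fixed points for every $\lambda<1$ [16]. The nonconvex convergence results in [11, 16] assume that a suitably regular fixed point exists. Fannjiang and Zhang [6] and Chen [3] characterize fixed points of related phase retrieval iterations by conditions on the unknown limit point. We are not aware of a previous sharp threshold for existence or stability under noise.

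This paper asks how much DR can be mixed into AP before noise destroys the fixed point. The answer is governed by the number of images.

- For arbitrary diversities, the exact threshold for existence with all data is $1/m$ (Theorem 1). For a signal with one dark pixel, we also find the exact threshold for vanishing noise (Proposition 1).
- For Haar distributed unitary diversities and small fixed noise, existence is lost at $2/m$, and stability is lost earlier, at $\lambda_m\sim4/(3m)$ (Theorem 2, the main result). With exact data, every $\lambda<1$ works in the same model.

The thresholds come from the darkest pixels. A fixed point must fit each amplitude by at least $\lambda$ times its measured value. At a pixel that records only noise, the fitted fraction turns out to be $2/m$. This is an analogue of the gap in the internal field distribution of vector spin glasses [2]. To prove it we use an operator of the type appearing in linearized message passing [5, 12]. Haar matrices are a customary model for masked Fourier measurements [5], but we do not prove Theorem 2 for diagonal masks.

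Section 2 formulates the problem, and Section 3 describes the fixed points and their linearization. Section 4 proves the thresholds. Section 5 lists their values.

**Mathematical notation.** We write $\mathrm j=\sqrt{-1}$ and give $\mathbb C^N$ the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Moduli, square roots, positive parts, conjugates and real parts act entrywise. For an index set $S$, the restriction of a vector is $v_S$ and the principal submatrix is $X_{SS}$. Vectors in $\mathbb C^S$ are extended by zero. Matrix norms are operator norms.

## 2 Problem formulation

### 2.1 Phase retrieval

Let $F$ be the unitary Fourier matrix of size $n$, and let $D_1,\dots,D_m$ be unitary matrices, with $m\ge2$. Put $N=mn$ and
$$M=\frac1{\sqrt m}\begin{pmatrix}FD_1\\ \vdots\\ FD_m\end{pmatrix},\qquad \hat y=M\hat x,$$
where $\hat x$ is the signal. The data form a nonzero vector $r\in\mathbb R_+^N$. We set $a=\sqrt r$ and $J=\{i:a_i>0\}$. When a noise model is needed, we use additive intensity noise with negative values clipped, as in [17]:
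$$r=(|\hat y|^2+\varepsilon w)_+. \tag{1}$$

Multiplying the rows of $M$ by unimodular numbers only conjugates the iteration below. We therefore assume that $\hat y=c\in\mathbb R^N_+$, and write $e=a-c$ for the amplitude error.

### 2.2 Feasibility model

The two sets are $A=M(\mathbb C^n)$ and $B=\{b:|b|=a\}$. Put $P=MM^*$ and $Q=I-P$. The diagonal blocks of $P$ equal $I_n/m$.

A point $y$ is *$\tau$-accurate* if $\|Py-\alpha c\|\le\tau\|c\|$ for some unimodular $\alpha$. Equivalently, the estimate $M^*y$ has relative error at most $\tau$ up to a global phase. We remove that phase by using the real subspace $A_0=\{h\in A:c^Th\in\mathbb R\}$.

A *least-squares solution* is a global minimizer of $\|Qb\|^2$ over $b\in B$. A point $b\in B$ is stationary for this problem exactly when $z=Pb$ satisfies
$$z_i=\rho_ib_i\quad\text{with }\rho_i\in\mathbb R\qquad(i\in J).$$
For such a point, let $\omega_i$ be the phase factor of $b_i$ if $i\in J$, and a phase factor of $z_i$ otherwise. Define
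$$\Omega=\operatorname{diag}(\omega),\qquad G=\operatorname{Re}(\Omega^*P\Omega),\qquad R=\operatorname{diag}(\rho_i)_{i\in J}.$$
The matrix $G$ is real symmetric with spectrum in $[0,1]$.

Replacing $b_i$ by $b_i\exp(\mathrm jt_i/a_i)$ changes $\|Qb\|^2$ by $t^T(R-G_{JJ})t+O(\|t\|^3)$. Hence every local minimizer satisfies
$$R\succeq G_{JJ}. \tag{2}$$
The kernel of $R-G_{JJ}$ contains $a_J$, which represents the global phase. We call $b$ *nondegenerate* if this kernel is one-dimensional.

Suppose that all $\rho_i$ are positive, and put $h=z-c\in A$ and $u=b-z\in A^\perp$. Then $u_i=(a_i-|z_i|)\omega_i$, and
$$|u_i|\le|h_i|+|e_i|,\qquad c_i|\omega_i-1|\le2|h_i|,\qquad |\operatorname{Re}h_i+u_i-e_i|\le|\omega_i-1|\,(2|h_i|+|e_i|). \tag{3}$$
The first two bounds are triangle inequalities. For the third, the expression inside the modulus equals $(\operatorname{Re}z_i-|z_i|)+(a_i-|z_i|)(\omega_i-1)$, and $0\le|z_i|-\operatorname{Re}z_i\le\langle h_i,\omega_i-1\rangle$.

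## 3 Projection algorithm

Throughout, $0<\lambda<1$. The DRAP operator is
$$T_\lambda(y)=\lambda Qy+(P-\lambda Q)P_B(y).$$
Here $P_B(y)_i=a_iy_i/|y_i|$, with every phase allowed when $y_i=0$. The graph of $T_\lambda$ is closed, so the limit of a convergent DRAP sequence is a fixed point. The following description is of a known type [3, 6, 16].

**Lemma 1 (fixed points).** *The fixed points of $T_\lambda$ are the points*
$$y_b=\frac{Pb-\lambda b}{1-\lambda},$$
*where $b\in B$ is stationary and $\rho_i\ge\lambda$ for all $i\in J$.*

*Proof.* Applying $P$ and $Q$ shows that $y=\lambda Qy+(P-\lambda Q)b$ is equivalent to $y=y_b$. The inclusion $b\in P_B(y_b)$ says that $(y_b)_i/b_i\ge0$ for $i\in J$. ∎

Note that $Py_b=Pb$. If some $\rho_i$ equals $\lambda$, then $T_\lambda$ is multivalued at $y_b$. Otherwise it is smooth near $y_b$.

We call $y_b$ *attracting* if $T_\lambda$ is smooth there and all eigenvalues of its derivative lie in the open unit disc, except for an algebraically simple eigenvalue $1$. In that case, all sequences starting near $y_b$ converge linearly to a unimodular multiple of $y_b$. Indeed, $T_\lambda$ commutes with global phase shifts and induces a local contraction on the quotient, in a suitable norm. The distance to the circle of fixed points therefore decays geometrically, and so do the step lengths.

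Define
$$f_\zeta(x)=(1-\lambda)\frac{\zeta^2-((1+\lambda)\zeta-\lambda)x}{\zeta(\zeta-\lambda)},\qquad \Phi(\zeta)=R-I+f_\zeta(G)_{JJ}.$$
In particular, $\Phi(1)=R-G_{JJ}$ and $\Phi(\infty)=R-\lambda I$.

**Lemma 2 (spectrum of the linearization).** *If all $\rho_i>\lambda$, the eigenvalues of $T_\lambda'(y_b)$ outside $\{0,\lambda\}$ are the zeros of $\det\Phi$, with the same multiplicities.*

*Proof.* Define the real isometry $V:\mathbb R^J\to\mathbb C^N$ by $Vt=\mathrm j\Omega t$, and denote its real adjoint by $V^T$. Then $V^TPV=G_{JJ}$ and $P_B'(y_b)=(1-\lambda)V(R-\lambda I)^{-1}V^T$. After complexifying these real operators,
$$(\zeta-\lambda Q)^{-1}(P-\lambda Q)=\frac P\zeta-\frac{\lambda Q}{\zeta-\lambda}.$$
The identity $\det(I-XY)=\det(I-YX)$ gives
$$\det(\zeta-T_\lambda'(y_b))=\frac{\det(\zeta-\lambda Q)}{\det(R-\lambda I)}\det\Phi(\zeta).\qquad∎$$

If $\Phi(\zeta)t=0$ for a unit vector $t\in\mathbb C^J$, the real numbers $\rho=t^*Rt$ and $\kappa=t^*Gt\in[0,1]$ satisfy
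$$\rho-1+f_\zeta(\kappa)=0. \tag{4}$$

**Lemma 3 (scalar stability test).** *Let $\kappa\in[0,1]$, and suppose that*
$$\rho\ge\kappa,\qquad(1+\lambda)\rho+(1-\lambda)(1+2\lambda)\kappa>2\lambda,\qquad(1-\lambda+\lambda^2)\rho>\lambda. \tag{5}$$
*Then (4) has no root with $|\zeta|\ge1$, except possibly a simple root at $1$. Conditions (5) hold whenever $\rho\ge1$.*

*Proof.* Multiplying (4) by $\zeta(\zeta-\lambda)$ gives a real quadratic $p$ with leading coefficient $\rho-\lambda$ and constant term $\lambda(1-\lambda)\kappa$. By the first and third conditions, the leading coefficient is positive and the product of the roots lies in $[0,1)$. This settles nonreal roots. The first two conditions give $p(1)\ge0$ and $p(-1)>0$, which settle real roots. The last assertion is immediate. ∎

We shall use the following consequence.

**Stability criterion.** *Let $b$ be nondegenerate with all $\rho_i>\lambda$. If (5) holds for every unit null vector of every $\Phi(\zeta)$ with $|\zeta|\ge1$, then $y_b$ is attracting.*

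Only the multiplicity of $1$ needs comment. The kernel of the symmetric matrix $\Phi(1)$ is spanned by one vector $t$, and Lemma 3 gives $t^T\Phi'(1)t\ne0$. Thus the zero of $\det\Phi$ at $1$ is simple.

## 4 Convergence analysis

### 4.1 Results for arbitrary diversities

**Theorem 1 (threshold for arbitrary data).** *Let $D_1,\dots,D_m$ be any unitary matrices.*

1. *If $\lambda\le1/m$, then for all data, every local minimizer $b$ yields a fixed point $y_b$.*
2. *If $\lambda>1/m$, there is a nonempty open set of strictly positive data for which $T_\lambda$ has no fixed point.*
3. *If $\lambda<1/(2m-1)$, then for all data, every nondegenerate local minimizer yields an attracting fixed point.*

*Proof.* The diagonal of (2) gives $\rho_i\ge P_{ii}=1/m$. With Lemma 1, this proves part 1.

If the data are supported in one image, then $(Pb)_i=b_i/m$ for every $b\in B$ and $i\in J$. So there is no fixed point when $\lambda>1/m$. The condition of Lemma 1 can be written as $(Pb)_i\bar b_i\in[\lambda a_i^2,\infty)$ for all $i$. By compactness, the data admitting such a $b$ form a closed set. Part 2 follows.

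In part 3, every unit vector has $\rho\ge\kappa$ and $\rho\ge1/m>2\lambda/(1+\lambda)$. Since $2(1-\lambda+\lambda^2)\ge1+\lambda$ for $\lambda\le1/2$, conditions (5) hold. ∎

The data in part 2 are far from consistent. The next result shows that one dark pixel makes arbitrarily weak noise sufficient. It uses the spectral gap condition of [4, 17]:
$$\sigma_2:=\max\{\|\operatorname{Im}h\|:h\in A_0,\ \|h\|=1\}<1.$$

**Proposition 1 (one dark pixel).** *Suppose that $\sigma_2<1$ and that $c$ has exactly one zero entry $c_i$. In (1), fix $w$ with $w_i>0$. Put*
$$\mathcal E(h)=|h_i|^2+\sum_{l\ne i}(\operatorname{Re}h_l)^2,\qquad \Lambda=\max_{0\ne h\in A_0}\frac{|h_i|^2}{\mathcal E(h)}.$$
*If $\lambda<\Lambda$, there are fixed points tending to $c$ as $\varepsilon\downarrow0$. If $\lambda>\Lambda$, there is $\tau>0$ such that no $\tau$-accurate fixed point exists for any sufficiently small $\varepsilon>0$. Moreover,*
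$$\frac2{m+1}\le\Lambda\le\frac1{m(1-\sigma_2^2)}.$$

*Proof.* We have $a_i=\sqrt{\varepsilon w_i}$ and $e_l=O(a_i^2)$ for $l\ne i$. Also $\mathcal E(h)\ge(1-\sigma_2^2)\|h\|^2$ on $A_0$.

Consider a $\tau$-accurate fixed point, rotated so that $h\in A_0$ and $\|h\|\le\tau\|c\|$. Since $|h_i|\ge\lambda a_i>0$, (3) gives $u_l=-\operatorname{Re}h_l+O(\|h\|^2)$ for $l\ne i$. Hence
$$0=\langle h,u\rangle=|h_i|^2/\rho_i-\mathcal E(h)+O(\|h\|^3).$$
It follows that $\lambda\le\rho_i\le\Lambda+O(\tau)$, which proves nonexistence.

For existence, minimize $\||c+h|-a\|^2$ over a small fixed ball in $A_0$. Since $\||c+h|-c\|^2=\mathcal E(h)+O(\|h\|^3)$, a minimizer has $h=O(a_i)$ and is interior. On this scale the objective is
$$\mathcal E(h)-2a_i|h_i|+a_i^2+O(a_i^3).$$
Every minimizer of $\mathcal E(h)-2|h_i|$ has $|h_i|=\Lambda$. Therefore our minimizers satisfy $|h_i|/a_i\to\Lambda$. The point $z=c+h$ has no zero entry, and stationarity together with phase invariance gives $z=Pb$ for $b=P_B(z)$. Here $\rho_i\to\Lambda$ and all other $\rho_l\to1$, so Lemma 1 applies.

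The upper bound on $\Lambda$ follows from $|h_i|^2\le\|h\|^2/m$. For the lower bound, take unimodular multiples $h$ of the $i$th column of $P$. They belong to $A_0$ and satisfy $|h_i|^2=m^{-2}$ and $\sum_{l\ne i}|h_l|^2=(m-1)m^{-2}$. For some multiple, the real parts carry at most half of the last sum. ∎

### 4.2 A result from random matrix analysis

From now on, $m\ge3$ is fixed and $D_1,\dots,D_m$ are independent Haar unitary matrices. The signal is any deterministic vector with $\|\hat x\|^2=N$, so the mean intensity is one. The data are given by (1), with $w$ an independent standard Gaussian vector.

"With high probability" refers to $n\to\infty$ with all other parameters fixed. The letter $C$ denotes constants depending only on $m$ and $\lambda$. Put
$$\beta=1-\frac2m.$$

We use three published facts. In the first two, $W_1,\dots,W_m$ are independent Haar unitaries of size $\nu$.

- **(F1)** A real function of $(W_d)$ that is $\ell$-Lipschitz for the Hilbert–Schmidt metric deviates from its mean by more than $s$ with probability at most $2\exp(-c_0\nu s^2/\ell^2)$, where $c_0>0$ is absolute [13].
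- **(F2)** The $2m$ matrices $W_d,\overline W_d$ are asymptotically free Haar unitaries [14]. That is, the expected normalized trace of each nontrivial reduced word in them and their inverses tends to zero.
- **(F3)** Let $\mu$ be the law of $(p+p')/2$ for free projections $p,p'$ of trace $1/m$. Adding their $R$-transforms [15] shows that $g(\xi)=\int(\xi-x)^{-1}d\mu(x)$ satisfies
$$\xi(\xi-1)g(\xi)^2+\beta g(\xi)=1\qquad(\xi\in\mathbb C\setminus[0,1]). \tag{6}$$

In particular, $\mu(\{0\})=\beta$, and as $\xi\downarrow1$,
$$1/g(\xi)=\beta+(\xi-1)/\beta+O((\xi-1)^2). \tag{7}$$

Each block $c^{(d)}$ of $c$ is the modulus of a complex Gaussian vector rescaled to length $\sqrt n$. Also $|e_i|\le\min\{\sqrt{\varepsilon|w_i|},\,\varepsilon|w_i|/c_i\}$. For fixed $s,\varepsilon\in(0,1/2)$, the law of large numbers therefore gives, with high probability,
$$\begin{gathered}\sum_ic_i^4\le3N,\qquad\|e\|^2\le C\varepsilon^2\log(1/\varepsilon)N,\\ \#\{i:c_i^2\le s\}\le2sN,\qquad\#\{i:c_i^2\le s,\ w_i\ge1\}\ge sN/10.\end{gathered} \tag{8}$$
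The first bound implies $\|c_S\|^2\le\sqrt{3\delta}\,N$ whenever $|S|\le\delta N$.

Define the Hermitian contraction
$$K=P-\frac Q{m-1}=\frac{mP-I}{m-1}.$$
Its diagonal blocks vanish. Let $Z_k=K\overline KK\cdots$ be the alternating product with $k$ factors.

**Lemma 4 (typical diversities).** *There is $\gamma=\gamma(m)>0$ such that, for fixed $k\ge1$ and $\delta,\tau\in(0,1)$, the following hold with high probability.*

1. *$\|\operatorname{Re}h\|^2\ge\gamma\|h\|^2$ on $A_0$, and $\|K\overline Kv\|\le(1-\gamma/2)\|v\|$ whenever $c^Tv=0$.*
2. *Simultaneously for all $S$ with $|S|\le\delta N$,*
$$\|(Z_k)_{SS}\|\le Ck\delta^{1/4},\qquad\|(Z_ke)_S\|\le Ck\delta^{1/4}\|e\|.$$
3. *Every $z\in A$ with $\||z|-c\|\le\eta\sqrt N$ is $\tau$-accurate, where $\eta=\eta(m,\tau)>0$.*

*Proof.* Condition on $c$ and $w$. Let $O_d$ be a real $n\times(n-1)$ isometry with range orthogonal to $c^{(d)}$. By Haar invariance,
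$$P=cc^T/N+LL^*,$$
where $L$ has blocks $m^{-1/2}O_dW_d$ and the $W_d$ are independent Haar unitaries of size $n-1$.

*Part 1.* For a fixed unit vector $x$, the variable $\|\operatorname{Im}(W_dx)\|^2$ has a beta distribution with both parameters $(n-1)/2$. So the probability that $\|\operatorname{Im}(W_dx)\|\le2\eta$ for all $d$ is at most $(C\eta)^{m(n-1)}$. The unit sphere has an $\eta$-net of size at most $(3/\eta)^{2(n-1)}$. Since $m>2$, a small fixed $\eta$ gives
$$\|\operatorname{Im}(Lx)\|^2\ge\gamma\|x\|^2\quad\text{for all }x,\qquad\gamma=\eta^2/m.$$
Replacing $x$ by $\mathrm jx$ proves the first assertion, because $A_0=\mathbb Rc\oplus\operatorname{ran}L$.

The matrix $L^TL$ is complex symmetric, so
$$\|L^TL\|=\max_{\|x\|=1}\operatorname{Re}(x^TL^TLx)\le1-2\gamma.$$
This is the norm of $P\overline P$ on $\{c^Tv=0\}$. Now write $K=\frac{m-2}{m-1}P+\frac1{m-1}(P-Q)$. Then $K\overline K$ is a convex combination of contractions in which $P\overline P$ has weight at least $1/4$. The second assertion follows.

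*Part 2.* Let $E$ be the complex span of the $m$ blocks of $c$, each extended by zero. Both $E$ and $E^\perp$ are invariant under $Z_k$. The law of $W_d$ is invariant under left multiplication by real orthogonal matrices. Hence $\mathbb EZ_k$ is block diagonal on $E^\perp$ and scalar on each block. Each scalar is a fixed linear combination of expected normalized traces of words
$$W_{d_0}W_{d_1}^{-1}\,\overline W_{d_1}\overline W_{d_2}^{-1}\,W_{d_2}W_{d_3}^{-1}\cdots,\qquad d_l\ne d_{l+1}.$$
These tend to zero by (F2).

A unit vector $v'\in\mathbb C^S$ has projection on $E$ of norm at most $\|c_S\|/\sqrt n\le C\delta^{1/4}$. Thus $|\mathbb E\,v'^*Z_kv|\le C\delta^{1/4}$ for every unit $v$ and large $n$.

The function $v'^*Z_kv$ is $Ck$-Lipschitz in $(W_d)$. Take the union over all $S$, with $v'$ in a $1/4$-net of the unit sphere of $\mathbb C^S$, and $v$ in that net or equal to $e/\|e\|$. There are at most $\exp(C\sqrt\delta N)$ choices. Applying (F1) with deviation a sufficiently large multiple of $k\delta^{1/4}$ proves both bounds.

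*Part 3.* The blocks of $z\in A$ have the form $\alpha c^{(d)}+\sqrt n\,O_dW_dx$. The pairs $(\alpha,x)$ of norm at most $2$ with $\|x\|\ge\tau/3$ have an $\eta$-net of size at most $(C/\eta)^{2n}$. Each torus $\{v:|v|=c^{(d)}/\sqrt n\}$ is covered by $(C/\eta)^n$ balls of radius $\eta$.

For a net point, the vectors $O_dW_dx$ are independent and uniform on spheres of dimension $2n-3$ and radius at least $\tau/3$. Each lies in a given ball of radius $C\eta$ with probability at most $(C\eta/\tau)^{2n-3}$. So the probability that some $z$ with $\|x\|\ge\tau/3$ satisfies $\||z|-c\|\le\eta\sqrt N$ is at most
$$(C/\eta)^{(m+2)n}(C\eta/\tau)^{m(2n-3)}.$$
This tends to zero for sufficiently small $\eta\le\tau/3$. In the remaining case, $\|x\|<\tau/3$ and $||\alpha|-1|\le\eta+\tau/3$, so $z$ is $\tau$-accurate. ∎

Fix a small $\tau$, and let $\varepsilon$ be small enough that (8) gives $\|e\|\le\tau\sqrt N$. Call $b$ *admissible* if it is stationary and $\tau$-accurate with all $\rho_i>0$. We rotate it so that $h=z-c\in A_0$ and $\|h\|\le\tau\sqrt N$. Its *exceptional set* is
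$$S=\{i:\ c_i\le\tau^{1/4}\ \text{ or }\ |h_i|>\tau^{1/2}\ \text{ or }\ |e_i|>\tau^{1/2}\}.$$
By (8) and (3),
$$|S|\le4\tau^{1/2}N,\qquad\text{and}\qquad i\in J,\quad|\omega_i-1|+|\rho_i-1|\le C\tau^{1/4}\quad\text{for }i\notin S. \tag{9}$$

Below, $o(1)$ denotes an error that can be made smaller than any prescribed number, with high probability, by choosing first $\tau$ and then $\varepsilon$ sufficiently small. All estimates hold simultaneously for all admissible points.

**Lemma 5 (compression to the exceptional set).** *For continuous $f:[0,1]\to\mathbb C$,*
$$\Big\|f(G)_{SS}-\Big(\int f\,d\mu\Big)I\Big\|=o(1).$$
*This holds uniformly on compact families of functions, and also with $\operatorname{Re}P$ in place of $G$.*

*Proof.* By uniform approximation, it suffices to treat a polynomial $f$. Put $K_\omega=\Omega^*K\Omega$. The matrix $G$ is an affine function of $K_\omega+\overline{K_\omega}$, and $K_\omega^2$ is an affine function of $K_\omega$. So $f(G)$ is a scalar plus a fixed linear combination of nonempty alternating words in $K_\omega$ and $\overline{K_\omega}$. The same reduction applies to the free projections in (F3), for which these words have trace zero. The scalar is therefore $\int f\,d\mu$.

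Apart from diagonal unitaries at its ends, each word is $K\Omega^2\overline K\Omega^{-2}K\cdots$ or its conjugate. By (9), $\Omega^{\pm2}$ is the sum of $I$, a bounded diagonal matrix supported on $S$, and an error of norm $O(\tau^{1/4})$. Expand the word and compress it to $S$. Up to $o(1)$, the result is a fixed finite sum of products of bounded matrices, each product containing some $(Z_k)_{SS}$ or its conjugate. These are $o(1)$ by Lemma 4. The same proof works with $\Omega=I$. ∎

For $f>0$, put $H(f)=(\int f^{-1}d\mu)^{-1}$. The Schur complement formula and Lemma 5 give, for $v\in\mathbb C^S$,
$$\min_{t_S=v}t^*f(G)t=v^*\big[(f(G)^{-1})_{SS}\big]^{-1}v=(H(f)+o(1))\|v\|^2. \tag{10}$$
Take $v$ to be the coordinate vector of some $i\in S\cap J$. The minimizer $t$ is real and supported in $J$, and its norm is bounded in terms of $f$. By (9),
$$t^T\big(R-I+f(G)_{JJ}\big)t=\rho_i-1+H(f)+o(1). \tag{11}$$

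The next lemma says that $z$ is close to $\frac2mb+\beta c$ on the exceptional set, in the Euclidean norm.

**Lemma 6 (response of the exceptional pixels).** *Put $\psi=mz-2b-(m-2)c$. For all sufficiently small $\tau$, with high probability every admissible point satisfies*
$$\|\psi_S\|\le\tau^{1/10}(\|h\|+\|e\|).$$

*Proof.* Write $\Delta=\|h\|+\|e\|$ and $s=\operatorname{Re}h+u$. Since $\psi=(m-2)h-2u$, direct calculation gives
$$v:=2(m-2)\operatorname{Re}s+2m\mathrm j\operatorname{Im}s=(m-2)h+2(m-1)u+\overline\psi.$$
We have $Kh=h$ and $Ku=-u/(m-1)$. Therefore $Kv=\psi+K\overline\psi$. In terms of the real-linear contraction $\mathcal Kx=K\overline x$, iteration yields
$$\psi=\sum_{k=1}^{2\ell}(-1)^{k-1}\mathcal K^k\overline v+Z_{2\ell}\psi. \tag{12}$$

By (3) and (9), the vector $\overline v$ is the sum of three parts: $2(m-2)e$, a vector supported on $S$ of norm at most $C\Delta$, and a vector of norm at most $C\tau^{1/4}\Delta$. Since $\mathcal K^kx$ equals $Z_kx$ or $Z_k\overline x$, Lemma 4 bounds the restriction to $S$ of the sum in (12) by $C\ell^2\tau^{1/8}\Delta$.

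For the last term, note that $\|\psi\|\le C\Delta$. The component of $\psi$ in $\mathbb Cc$ is fixed by $Z_{2\ell}$, and its restriction to $S$ has norm at most $C\tau^{1/8}\Delta$. The orthogonal component is contracted by $(1-\gamma/2)^\ell$. Choosing $\ell=\lceil\log^2\tau\rceil$ gives the claim. ∎

**Proposition 2 (smallest ratio of fitted to measured amplitude).** *Every admissible point satisfies $\min_i\rho_i\le2/m+o(1)$. Every admissible local minimizer satisfies $\min_i\rho_i=2/m+o(1)$.*

*Proof.* For a local minimizer, apply (11) with $f(x)=\xi-x$, where $\xi>1$. The left side is nonnegative by (2). Hence $\rho_i\ge1-1/g(\xi)-o(1)$ on $S\cap J$. Taking $\xi$ close to $1$ and using (7) and (9) proves the lower bound.

For the upper bound, fix $\eta\in(0,1)$. Suppose that an admissible point has $\rho_i\ge2/m+2\eta$ for all $i\in J$. For every index $i$,
$$\psi_i=(m|z_i|-2a_i)\omega_i-(m-2)c_i,\qquad m|z_i|-2a_i\ge0. \tag{13}$$
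The triangle inequality gives $(m-2)c_i|\omega_i-1|\le2|\psi_i|$, and hence $|b_i-c_i|\le|e_i|+2|\psi_i|$. Since $mh=\psi+2(b-c)$, we obtain $|h_i|\le2|\psi_i|+|e_i|$.

Lemma 4 and $u\perp h$ give $\gamma\|h\|^2\le\langle h,\operatorname{Re}h+u\rangle$. Using (3), (9) and Lemma 6,
$$\gamma\|h\|\le C\big(\|e\|+\|h_S\|+\tau^{1/4}\|h\|\big)\le C\|e\|+C\tau^{1/10}\|h\|.$$
Thus $\|h\|\le C\|e\|$ when $\tau$ is small.

For small $\varepsilon$, the point is consequently admissible with $\sqrt\varepsilon$ in place of $\tau$. Let $S'$ be the corresponding exceptional set. A second application of Lemma 6, together with (8), gives
$$\|\psi_{S'}\|\le C\varepsilon^{21/20}\sqrt{N\log(1/\varepsilon)}. \tag{14}$$

By (8), at least $\eta^2\varepsilon N/10$ indices satisfy $c_i\le\eta\sqrt\varepsilon$ and $w_i\ge1$. They belong to $S'$ and have $a_i\ge\sqrt\varepsilon$. For each of them, (13) gives
$$|\psi_i|\ge2m\eta a_i-(m-2)c_i\ge m\eta\sqrt\varepsilon.$$
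Hence $\|\psi_{S'}\|\ge m\eta^2\varepsilon\sqrt{N/10}$. This contradicts (14) for small $\varepsilon$. ∎

Let $\lambda_m$ be the unique root in $(0,1)$ of $(1-\lambda)^2=\beta^2(1+\lambda-\lambda^2)$, namely
$$\lambda_m=\frac{2+\beta^2-\beta\sqrt{4+5\beta^2}}{2(1+\beta^2)}. \tag{15}$$
Substituting $\lambda=2/m$ in the equation shows that $\lambda_m<2/m$.

**Theorem 2 (sharp thresholds under weak noise).** *In the model of this subsection, fix $m\ge3$ and $\lambda\in(0,1)\setminus\{\lambda_m,2/m\}$. There are $\tau,\varepsilon_0>0$, depending only on $m$ and $\lambda$, such that for every fixed $\varepsilon\in(0,\varepsilon_0)$ the following holds with high probability.*

1. *If $\lambda<\lambda_m$, every least-squares solution yields a $\tau$-accurate attracting fixed point.*
2. *If $\lambda_m<\lambda<2/m$, every least-squares solution yields a $\tau$-accurate fixed point. At every $\tau$-accurate fixed point, however, $T_\lambda$ is multivalued or its derivative has a real eigenvalue below $-1$.*
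3. *If $\lambda>2/m$, there is no $\tau$-accurate fixed point. In particular, no DRAP sequence converges to a $\tau$-accurate point.*

*Proof.* **Existence and nonexistence.** A least-squares solution satisfies $\|b-z\|\le\|Qa\|\le\|e\|$, and hence $\||z|-c\|\le2\|e\|$. For small $\varepsilon$ it is $\tau$-accurate by Lemma 4. Since $\rho_i\ge1/m$ by (2), it is admissible. Every $\tau$-accurate fixed point also comes from an admissible point. Lemma 1 and Proposition 2 now give part 3 and the existence statements in parts 1 and 2.

**A scalar equation.** Assume from now on that $\lambda<2/m$, and put $k_0=\beta/(1-\lambda)<1$. Let $|\zeta|\ge1$ and $\zeta\ne1$. By Lemma 3 with $\rho\ge1$, the function $f_\zeta$ takes no value in $(-\infty,0]$ on $[0,1]$. Define
$$\Gamma(\zeta)=\int\frac{d\mu}{f_\zeta}.$$
As $f_\zeta$ is affine, $\overline{\Gamma(\zeta)}=\int f_\zeta|f_\zeta|^{-2}d\mu$ is a positive multiple of one of its values. Thus $\Gamma(\zeta)\notin(-\infty,0]$.

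Put $k=1/((1-\lambda)\Gamma(\zeta))$. Substituting $\xi=\zeta^2/((1+\lambda)\zeta-\lambda)$ in (6) gives $\pi_k(\zeta)=0$, where
$$\pi_k(\zeta)=\zeta(\zeta-1)+\beta k\big((1+\lambda)\zeta-\lambda\big)-k^2\zeta(\zeta-\lambda).$$
The number $\pi_k(-1)=2-\beta k(1+2\lambda)-k^2(1+\lambda)$ decreases in $k>0$, and
$$\pi_{k_0}(-1)=2-\frac{2\beta^2(1+\lambda-\lambda^2)}{(1-\lambda)^2}. \tag{16}$$
This is positive for $\lambda<\lambda_m$ and negative for $\lambda>\lambda_m$.

**Instability.** Let $\lambda>\lambda_m$. The function $f_{-1}$ is positive, so $k=H(f_{-1})/(1-\lambda)$ is the positive solution of $\pi_k(-1)=0$. By (16), $k<k_0$, that is, $H(f_{-1})<\beta$.

Take a $\tau$-accurate fixed point at which $T_\lambda$ is single-valued. Proposition 2 supplies $i\in S\cap J$ with $\rho_i\le2/m+o(1)$. By (11), $\Phi(-1)$ has a negative eigenvalue. On the other hand, $\Phi(\zeta)$ is real symmetric for $\zeta\le-1$ and tends to $R-\lambda I\succ0$ as $\zeta\to-\infty$. It is therefore singular at some $\zeta<-1$. Lemma 2 completes part 2.

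**Stability near $\zeta=1$.** Let $\lambda<\lambda_m$, and let $b$ be a least-squares solution. Since $\rho_i\ge2/m-o(1)$, we have $\|T_\lambda'(y_b)\|\le C$. Suppose that $\Phi(\zeta)t=0$, where $\|t\|=1$ and $1\le|\zeta|\le C$. Let $\rho$ and $\kappa$ be as in (4).

By (2) and (4), $0\le\rho-\kappa\le C|\zeta-1|$. Proposition 2 and (9) give $1-\rho\le\beta\|t_S\|^2+o(1)$. For fixed $\xi\in(1,2)$, (10) gives $\xi-\kappa\ge\|t_S\|^2/g(\xi)-o(1)$. Combining these three estimates,
$$(1-\kappa)\Big(\frac1{\beta g(\xi)}-1\Big)\le\xi-1+C|\zeta-1|+o(1).$$
By (7), the factor in large parentheses is $(\xi-1)/\beta^2+O((\xi-1)^2)$. Since $\beta<1-\lambda$, we can fix $\xi$ and then $r_0>0$ so that $|\zeta-1|\le r_0$ implies $1-\kappa<(1-\lambda)^2$.

In that case $\rho\ge\kappa>\lambda(2-\lambda)$. The second condition in (5) holds because $\rho\ge\kappa>\lambda$. The third holds because $(2-\lambda)(1-\lambda+\lambda^2)=1+(1-\lambda)^3$. So (5) holds for all such null vectors.

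**Stability away from $\zeta=1$.** We show that there are no null vectors for $\zeta$ in the compact set
$$\mathcal Z=\{1\le|\zeta|\le C,\ |\zeta-1|\ge r_0\}.$$
For $0<k\le k_0$, the quadratic $\pi_k$ has positive leading coefficient, and
$$\pi_k(-1)>0,\qquad\pi_k(0)<0,\qquad\pi_k(1)=k\big(\beta-(1-\lambda)k\big)\ge0.$$
Both of its roots lie in $(-1,1]$. Hence $\Gamma(\mathcal Z)$ is disjoint from
$$X=(-\infty,0]\cup[1/\beta,\infty).$$
By compactness, it has positive distance from $X$.

Suppose that $\Phi(\zeta)t=0$ with $\zeta\in\mathcal Z$ and $\|t\|=1$. Put $v=(f_\zeta(G)t)_S$. For $i\in J$ we have $(f_\zeta(G)t)_i=(1-\rho_i)t_i$. So (9) gives $t=f_\zeta(G)^{-1}v+o(1)$. In particular, $\|v\|$ is bounded away from zero, and Lemma 5 yields
$$\|t_S-\Gamma(\zeta)v\|=o(1)\|v\|.$$
Some $i\in S$ with $v_i\ne0$ therefore satisfies $t_i/v_i=\Gamma(\zeta)+o(1)$. This ratio is $0$ if $i\notin J$ and $1/(1-\rho_i)$ if $i\in J$. By Proposition 2, it lies within $o(1)$ of $X$, a contradiction.

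**Nondegeneracy.** By the stability criterion, it remains to prove that $b$ is nondegenerate. We first check that $z\mapsto|z|_J$ is an immersion at $z=Pb$, on $A$ modulo global phase.

Let $v\in A$ satisfy $\operatorname{Re}(\overline\omega_iv_i)=0$ on $J$. After subtracting a real multiple of $\mathrm jz$, we may assume that $v\in A_0$. By (9), $\|(\operatorname{Re}v)_{S^c}\|=o(1)\|v\|$.

The range of $\operatorname{Re}P$ is $\operatorname{Re}A$, and its nonzero eigenvalues are at least $\gamma$ by Lemma 4. The projector onto this range is therefore $f(\operatorname{Re}P)$ with $f(x)=\min\{1,x/\gamma\}$. Lemma 5 and $\mu(\{0\})=\beta$ bound its compression to $S$ by $1-\beta+o(1)$. Hence
$$\|(\operatorname{Re}v)_{S^c}\|^2\ge(\beta-o(1))\|\operatorname{Re}v\|^2\ge(\beta-o(1))\gamma\|v\|^2,$$
which forces $v=0$.

Now fix $M$ and $J$. Consider the open subset of $A$ modulo global phase on which $z_J$ has no zero entry and $z\mapsto|z|_J$ is an immersion. By parametric transversality [9], the function
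$$z\mapsto\tfrac12\|z\|^2-\sum_{i\in J}a_i|z_i|$$
has only nondegenerate critical points there, for almost every $a_J$. Given $M$ and $J$, the law of $a_J$ has a density, so this holds almost surely.

Our point $z=Pb$ is such a critical point. Its Hessian on $A$ is $I-PVR^{-1}V^T$, which thus has a one-dimensional kernel. If $Rt=G_{JJ}t$, then $PVt$ lies in that kernel and $t=R^{-1}V^TPVt$. So $\ker(R-G_{JJ})$ is one-dimensional, and part 1 follows. ∎

**Remark 1 (exact data).** For $\varepsilon=0$ and $b=c$, all $\rho_i$ equal $1$, and Lemma 4 gives nondegeneracy. By Lemma 3, $c$ is attracting for every $\lambda\in(0,1)$. For fixed $n$, this persists under sufficiently small noise. Theorem 2 therefore shows that the limits of weak noise and large images do not commute when $\lambda>\lambda_m$.

**Remark 2 (RAAR).** The computation in Lemma 1 shows that the RAAR operator $\alpha T_{\rm DR}+(1-\alpha)P_B$ has the same fixed points as $T_\lambda$ when $\alpha=1/(2-\lambda)$. Its existence thresholds are thus $m/(2m-1)$ for arbitrary data and $m/(2m-2)$ in the model of Theorem 2. The stability threshold (15) is proved for DRAP only.

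## 5 Numerical values

The table evaluates the thresholds of Theorems 1 and 2.

| $m$ | Existence for all data, $1/m$ | Stability under weak noise, $\lambda_m$ | Existence under weak noise, $2/m$ |
|---|---|---|---|
| 3 | 0.333 | 0.630 | 0.667 |
| 4 | 0.250 | 0.442 | 0.500 |
| 5 | 0.200 | 0.336 | 0.400 |
| 6 | 0.167 | 0.271 | 0.333 |
| 10 | 0.100 | 0.150 | 0.200 |

All three decrease with $m$, so additional images narrow the range of weights for which DRAP can settle. Above the thresholds, the iterates may still stay close to the signal. The theorems concern whether they can converge there.

The experiment in [17] uses $m=5$ and $\lambda=0.45$, followed by several AP steps. That weight is slightly above $2/m$. Its defocus diversities and noise level are outside the model of Theorem 2, and whether the same two thresholds hold for diagonal masks remains open.

## References

1. H. H. Bauschke, P. L. Combettes, D. R. Luke: Phase retrieval, error reduction algorithm, and Fienup variants: a view from convex optimization. J. Opt. Soc. Am. A 19 (2002).
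2. A. J. Bray, M. A. Moore: Metastable states, internal field distributions and magnetic excitations in spin glasses. J. Phys. C 14 (1981).
3. P. Chen: Local saddle structure in relaxed averaged alternating reflections algorithms on phase retrieval. arXiv:2101.11145.
4. P. Chen, A. Fannjiang: Fourier phase retrieval with a single mask by Douglas–Rachford algorithms. Appl. Comput. Harmon. Anal. 44 (2018).
5. R. Dudeja, M. Bakhshizadeh: Universality of linearized message passing for phase retrieval with structured sensing matrices. arXiv:2008.10503.
6. A. Fannjiang, Z. Zhang: Fixed point analysis of Douglas–Rachford splitting for ptychography and phase retrieval. SIAM J. Imaging Sci. 13 (2020).
7. J. R. Fienup: Phase retrieval algorithms: a comparison. Appl. Opt. 21 (1982).
8. R. W. Gerchberg, W. O. Saxton: A practical algorithm for the determination of phase from image and diffraction plane pictures. Optik 35 (1972).
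9. V. Guillemin, A. Pollack: Differential Topology. Prentice-Hall (1974).
10. D. R. Luke: Relaxed averaged alternating reflections for diffraction imaging. Inverse Problems 21 (2005).
11. D. R. Luke, A.-L. Martins: Convergence analysis of the relaxed Douglas–Rachford algorithm. SIAM J. Optim. 30 (2020).
12. J. Ma, R. Dudeja, J. Xu, A. Maleki, X. Wang: Spectral method for phase retrieval: an expectation propagation perspective. IEEE Trans. Inform. Theory 67 (2021).
13. E. Meckes, M. Meckes: Spectral measures of powers of random matrices. Electron. Commun. Probab. 18 (2013).
14. J. A. Mingo, M. Popa: Freeness and the transposes of unitarily invariant random matrices. J. Funct. Anal. 271 (2016).
15. A. Nica, R. Speicher: Lectures on the Combinatorics of Free Probability. Cambridge University Press (2006).
16. N. H. Thao: A convergent relaxation of the Douglas–Rachford algorithm. Comput. Optim. Appl. 70 (2018).
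17. N. H. Thao, O. Soloviev, M. Verhaegen: Convex combination of alternating projection and Douglas–Rachford operators for phase retrieval. arXiv:2002.01678.
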